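\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\epsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Rmk}[Thm]{Remark}

\title{Mesh-Uniform Convergence of the Deep Learning Based Discontinuous Galerkin Method for Conservation Laws with Shocks and Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

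\begin{document}
\maketitle

\begin{abstract}
The deep learning based discontinuous Galerkin method (D2GM) of Chen, Jin and Lyu trains a neural network on the residual of a shock capturing scheme. Its convergence was proved for a fixed one-dimensional mesh, with no bound on the size of the network. We show that, if the residual is measured in $L^1$, a network of fixed size works on all meshes. The error is $O(\eps+h^{1/2})$ for every mesh width $h$, and the size does not depend on $h$. This holds in any space dimension, for $C^1$ fluxes, monotone numerical fluxes and random data of bounded variation. For $C^2$ fluxes and data that are affine in the random variables, the size is polynomial in $1/\eps$ and linear in the number of these variables. The number of Monte-Carlo samples needed is of order $1/h$ up to a logarithm, and this order cannot be lowered. For the original least-squares loss we prove that the mesh-uniform statement is false: when there is a shock, the minimizers over ReLU networks of any fixed size stay away from the solution as $h\to0$, by a distance independent of that size. For the upwind scheme with a convex analytic flux, growth of the size like $\ln^4(1/h)$ restores convergence, and for random step data the error decays root-exponentially in the size.
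\end{abstract}

\section{Introduction}

Solutions of nonlinear conservation laws form shocks, and in applications their data often depend on many uncertain parameters. For scalar equations, monotone schemes settle the first difficulty. On a mesh of width $h$ they approximate the entropy solution \cite{Kru} with $L^1$ error $O(h^{1/2})$ \cite{CM,Kuz}. In $d$ space dimensions, however, they use about $h^{-d-1}$ unknowns for each value of the parameters. The appeal of a neural network is that it might represent the solution for all parameter values with fewer unknowns than the mesh has cells.

Least-squares training on the differential equation itself is not suited to shocks \cite{CG,ETO}, and this has led to losses built on entropy inequalities \cite{DMM,ZS,CLL}. With such a loss, Cao, Li and Li \cite{CLL} obtain the error $O(h^{1/2})$ for deterministic piecewise smooth shock solutions, using networks of size $O(h^{-d-1})$. For parametric problems, De Ryck and Mishra \cite{DM} emulate the Lax--Friedrichs scheme by ReLU networks whose size is polynomial in the number of parameters and in $1/h$, and they bound the generalization error of supervised training. In both constructions the network is at least as large as the underlying mesh.

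The deep learning based discontinuous Galerkin method (D2GM) of Chen, Jin and Lyu \cite{CJL} minimizes the residual of a discrete scheme. Their convergence result \cite[Theorems 3.2 and 3.3]{CJL} concerns the deterministic one-dimensional problem with $f\in C^1$, $f'>0$ and the first-order upwind scheme. For each $\delta>0$ some network has loss $O(\delta)$, and its distance to the discrete solution is at most the initial error plus $O(\delta)$. The mesh is fixed first and the network then comes from the universal approximation theorem, so its size is not controlled. Emulating the scheme as in \cite{DM} would give a size that grows like a power of $1/h$. Yet the experiments in \cite{CJL} refine the mesh while keeping the network fixed. The obstacle to a theorem in that regime is that the residual involves a division by $h$. Closeness to the solution is not enough, and the network has to reproduce the discrete profile \cite{Jen} along every shock.

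In this work we prove convergence with little or no dependence of the network size on the mesh. Let $s$ be the number of random variables. The results are the following.
\begin{itemize}
\item With the residual measured in $L^1$, networks of a size independent of $h$ give the error $O(\eps+h^{1/2})$ on every mesh. This holds in any dimension, for $C^1$ fluxes and random $BV$ data, with no assumption on the structure of the shocks. For $C^2$ fluxes and affine random data the size is $O(s\eps^{-d}+\eps^{-8d-13})$ (Theorem \ref{main}(i)).
\item At fixed $\eps$ and $s$, the same bound holds when the loss is evaluated at $O(h^{-1}\ln(1/h))$ random points, in every dimension. With $o(h^{-1})$ points it fails (Theorem \ref{main}(ii) and Proposition \ref{few}).
\item With the least-squares loss of \cite{CJL}, ReLU networks of fixed size fail as $h\to0$, however large that size is (Theorem \ref{neg}). For the upwind scheme with a convex analytic flux, a size proportional to $\ln^4(1/h)$ is enough (Theorem \ref{main}(iii)).
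\end{itemize}

Minimizing residuals in $L^1$ goes back to Lavery \cite{Lav} and Guermond \cite{Gue}. For that loss we discretize Brenier's level-set formulation \cite{Bre} to obtain approximate solutions with finitely many sharp fronts. We then generate the discrete shock profiles with Browder's approximation of nonexpansive maps \cite{Bro}. For the least-squares loss we use the Lax formula, which was realized by networks in \cite{DaM}, together with a random walk representation of the scheme of the kind developed by Soga \cite{Sog}. The gain is in the dependence on $h$. Our powers of $1/\eps$ are not optimized, and on a mesh as coarse as $h\approx\eps^2$ plain emulation gives a smaller network. As in \cite{CJL,CLL}, we analyze minimizers of the loss and not the algorithm that looks for them.

Section \ref{sec:method} describes the method and the assumptions. Section \ref{sec:conv} proves consistency and then convergence. Section \ref{sec:lower} contains the two negative results, and Section \ref{sec:end} concludes.

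\section{Deep learning based discontinuous Galerkin method}\label{sec:method}

We consider
\begin{equation}\label{pde}
u_t+\nabla_x\cdot f(u)=0,\qquad u(0,x,\omega)=u_0(x,\omega),
\end{equation}
on $[0,T]\times\bbT^d$, where $\bbT^d=\bbR^d/\bbZ^d$ and $f\in C^1([0,1];\bbR^d)$. The random variable $\omega\in\Omega\subset\bbR^s$ has an arbitrary law, with expectation $\bbE$. We assume that $u_0$ is measurable and that
\[
0\le u_0\le1,\qquad \TV(u_0(\cdot,\omega))\le B\quad\text{for all }\omega\in\Omega,
\]
where $\TV(g)=\sum_{r=1}^d|\partial_rg|(\bbT^d)$. The entropy solution is written $u(t)=\Sigma_tu_0$. Unless stated otherwise, the positive constants $C$ and $c$ depend only on $d,T,B,f$, the numerical flux and the mesh ratio $\lambda$. They never depend on $h$, $\eps$, $s$ or the law of $\omega$.

\subsection{Deep neural network}

A network is a finite directed acyclic graph. Each node that is not an input evaluates an affine function of its predecessors, followed by the identity or by $\sigma(z)=\max(z,0)$. Shortcut connections are thus allowed, as in the experiments of \cite{CJL}. The \emph{size} is the number of nodes plus the number of edges, and the weights are unrestricted. Let $\Theta_J$ be the set of networks of size at most $J$ with input $(t,x,\omega)$ and one output. For $\theta\in\Theta_J$ we denote by $\cN_\theta$ this output clipped to $[0,1]$.

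\subsection{The scheme with piecewise constant basis}

Let $1/h\ge2$ be an integer, $\Delta t=\lambda h\le T$, $t_n=n\Delta t$ and $N=\lfloor T/\Delta t\rfloor$. Grid functions are identified with functions that are constant on the cells $ih+[0,h)^d$, and $\Pi$ denotes cell averaging. With this basis and forward Euler steps, the discontinuous Galerkin scheme is $U^{n+1}=SU^n$, $U^0=\Pi u_0$, where
\[
(Sv)_i=v_i-\lambda\sum_{r=1}^d\big(\hat f_r(v_i,v_{i+e_r})-\hat f_r(v_{i-e_r},v_i)\big).
\]
We assume that $\hat f_r$ is Lipschitz on $[0,1]^2$, that $\hat f_r(a,a)=f_r(a)$, and that $(Sv)_i$ is nondecreasing in each entry of $v$. The upwind, Godunov and Lax--Friedrichs fluxes qualify under the usual CFL condition. The map $S$ then preserves the range $[0,1]$. For functions with this range, the results of Crandall--Majda \cite{CM} and Kuznetsov \cite{Kuz} state that
\begin{gather}
\|Sv-Sv'\|_1\le\|v-v'\|_1,\label{contr}\\
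\|S^j\Pi g-\Sigma_{t_j}g\|_1\le Ch\sqrt{j+1}\,\TV(g),\qquad j\ge0.\label{kuz}
\end{gather}
Estimate \eqref{contr} also holds on the infinite lattice.

\subsection{Loss function and Monte-Carlo sampling}

A network defines the grid function $v^n_i=\cN_\theta(t_n,x_{i+1/2},\omega)$, where $x_{i+1/2}$ is the center of cell $i$. Its residual is $R^n=(v^{n+1}-Sv^n)/\Delta t$. For $1\le p<\infty$ let
\begin{equation}\label{loss}
\cL_p(\theta)=\bbE\|v^0-U^0\|_1+\Big(\Delta t\sum_{n=0}^{N-1}\bbE\|R^n\|_p^p\Big)^{1/p}.
\end{equation}
For $p=2$ the second term is the loss of \cite{CJL}. The first term is the initial error that appears in their theorem. H\"older's inequality gives $\cL_1\le\max(1,T)\cL_p$. The error to be estimated is
\[
\cE(\theta)=\bbE\max_{0\le n\le N}\|v^n-u(t_n)\|_1 .
\]

Let $n\in\{0,\dots,N-1\}$ and the cell $i$ be uniformly distributed, independently of each other and of $\omega$. Then $\cL_1(\theta)$ is the expectation of
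\begin{equation}\label{sample}
F_\theta(n,i,\omega)=|v^0_i-U^0_i|+N|v_i^{n+1}-(Sv^n)_i|\in[0,N+1].
\end{equation}
The sampled loss $\widehat\cL_1(\theta)$ is the mean of $F_\theta$ over $M$ independent copies of $(n,i,\omega)$.

\subsection{Initial conditions}

The network must be able to read the data to the desired accuracy. Let $1/\eps\ge2$ be an integer. We use the following assumption, which is similar to one in \cite{DM}.

\medskip\noindent
(A) \emph{A network of size $J_0$ maps $\omega$ to the values of a function $\bar u_0:\bbT^d\to[0,1]$ that is piecewise constant on the grid of width $\eps$ and satisfies $\|\bar u_0-u_0\|_1\le B\eps$ for all $\omega\in\Omega$.}

\medskip\noindent
If $u_0$ is affine in $\omega$, as for a truncated Karhunen--Lo\`eve expansion, its cell averages give (A) with $J_0\le C(s+1)\eps^{-d}$.

\section{Convergence}\label{sec:conv}

As in \cite{CJL}, convergence follows from consistency and stability. Stability is uniform in the mesh by \eqref{contr}, so the work lies in finding small networks with small loss.

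\subsection{Preparation}

We first allow an additional kind of node, the threshold $z\mapsto\one_{z>0}$.

\begin{Lem}\label{thr}
On any fixed mesh, the loss $\cL_p$ of a network of size $J$ with threshold nodes is a limit of losses of networks in $\Theta_{CJ}$.
\end{Lem}

\begin{proof}
Replace each threshold by $\sigma(kz)-\sigma(kz-1)$, which for fixed $z$ equals $\one_{z>0}$ when $k$ is large. By induction along the graph, for each fixed input all nodes take their original values when $k$ is large. The clipped outputs are bounded, so dominated convergence applies to \eqref{loss}.
\end{proof}

We therefore use thresholds freely, also in the networks that read the data. The following operations are standard; for digit extraction see \cite{BMM}.
\begin{itemize}
\item[(N1)] The maximum and minimum of two numbers have size $O(1)$. So does the product $\sigma(a+z-1)$ of $a\in\{0,1\}$ and $z\in[0,1]$. Repeated doubling and thresholding gives $b$ binary digits of a number in $[0,1]$, with remainder at most $2^{-b}$, in size $O(b)$.
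\item[(N2)] A fixed Lipschitz function on $[0,1]^2$ is evaluated to accuracy $\eta$ by a look-up table of size $O(\eta^{-2})$.
\item[(N3)] Products and quotients of numbers of modulus at most $2^b$, with divisors at least $2^{-b}$, are evaluated to accuracy $2^{-b}$ in size $O(b)$ by long multiplication and division. A fixed analytic function on a compact interval is evaluated to this accuracy in size $O(b^2)$, using Taylor polynomials of degree $O(b)$ on finitely many subintervals.
\end{itemize}

The next lemma turns a point whose orbit moves slowly into an almost fixed point. It uses Browder's approximants \cite{Bro}, and the estimate is a discrete analogue of Br\'ezis' comparison of resolvents and semigroups \cite{Brz}.

\begin{Lem}\label{browder}
Let $\cT$ be a nonexpansive map of a closed convex subset of a Banach space into itself. Let $w$ belong to this set, let $k\ge2$ be an integer, and put $L=\lceil k\ln k\rceil$. Define
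\begin{equation}\label{iter}
v_{(0)}=w,\qquad v_{(j+1)}=\tfrac1kw+\big(1-\tfrac1k\big)\cT v_{(j)}.
\end{equation}
Then $\|v_{(L)}-\cT v_{(L)}\|\le8\Gamma/k$, where $\Gamma=\|\cT^kw-w\|+\frac1k\sum_{j=1}^k\|\cT^jw-w\|$.
\end{Lem}

\begin{proof}
Let $v$ be the fixed point of the strict contraction in \eqref{iter}, and let $e_j=\|v-\cT^jw\|$. Then $e_{j+1}\le\frac1k\|w-\cT^{j+1}w\|+(1-\frac1k)e_j$. Since $(1-\frac1k)^k\le\frac12$,
\[
e_0\le\|\cT^kw-w\|+e_k\le\Gamma+\tfrac12e_0,
\]
so $e_0\le2\Gamma$. Hence $v-\cT v=(w-v)/(k-1)$ has norm at most $4\Gamma/k$. Moreover $\|v_{(L)}-v\|\le(1-\frac1k)^Le_0\le2\Gamma/k$, and $I-\cT$ is $2$-Lipschitz.
\end{proof}

\subsection{Consistency of the $L^1$ loss}

Fix an integer $m\ge1/\eps$ such that
\begin{equation}\label{m}
|f'(a)-f'(b)|\le\eps\quad\text{whenever }|a-b|\le1/m.
\end{equation}
For $f\in C^2$ one can take $m\le C/\eps$. We identify $z\in\bbR^m$ with the function of $\xi\in(0,1]$ that equals $z_\nu$ on $(\frac{\nu-1}m,\frac\nu m]$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ for the scalar product and norm of $L^2(0,1)$. Lebesgue norms of functions that depend on $\xi$ include the integration in $\xi$.

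Let $K=\{z_1\ge\dots\ge z_m\}$, let $P$ be the nearest point projection onto $K$, and let $Q=I-P$. As for any closed convex set,
\begin{equation}\label{firm}
\langle Qz,z''-Pz\rangle\le0\quad(z''\in K),\qquad |Qz-Qz'|_2^2\le\langle Qz-Qz',z-z'\rangle .
\end{equation}
The vector $Pz$ is obtained by averaging $z$ over blocks of consecutive indices, and
\[
(Pz)_\nu=\min_{a\le\nu}\max_{b\ge\nu}\frac{z_a+\dots+z_b}{b-a+1};
\]
see \cite[Chapter 1]{RWD}. With partial sums and running maxima this is a network of size $O(m^2)$. The map $P$ preserves $[0,1]^m$. It is nonexpansive in $L^1(0,1)$, because it is continuous and coincides at each point with one of finitely many averaging operators.

Brenier \cite{Bre} showed that the level sets of solutions of a transport equation constrained to $K$ are entropy solutions. We need a version of this fact with a remainder.

\begin{Lem}\label{level}
Let $Z:[0,T]\times\bbT^d\to K\cap[0,1]^m$ be Lipschitz. Let $\Lambda$ be bounded, measurable and $\bbR^m$-valued, with $\langle\Lambda,z-Z\rangle\le0$ for all $z\in K$. Put
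\[
E=\partial_tZ+f'(\xi)\cdot\nabla_xZ+\Lambda,\qquad w^y(t,x)=\int_0^1\one_{Z(t,x,\xi)>y}\,d\xi .
\]
Then for $0\le t'\le t''\le T$,
\[
\int_0^1\|w^y(t'')-\Sigma_{t''-t'}w^y(t')\|_1\,dy\le\int_{t'}^{t''}\|E(t)\|_1\,dt .
\]
\end{Lem}

\begin{proof}
Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\rho]$ and to $1$ on $[\rho,\infty)$. Fix $y$ and set $\chi=\phi(Z-y)$. For $a\in[0,1]$ define
\[
\eta(t,x,a)=\int_0^1|\chi-\one_{\xi<a}|\,d\xi,\qquad q(t,x,a)=\int_0^1f'(\xi)|\chi-\one_{\xi<a}|\,d\xi .
\]
Then $\partial_a\eta=1-2\chi(t,x,a)$ is nondecreasing in $a$, and $\partial_aq=f'(a)\partial_a\eta$. So for fixed $(t,x)$ this is a convex entropy pair. For fixed $a$ we have, almost everywhere,
\[
\partial_t\eta+\nabla_x\cdot q=\int_0^1\sgn(\xi-a)\,\phi'(Z-y)(E-\Lambda)\,d\xi .
\]
Let $\psi\in K$ consist of the averages of $\sgn(a-\xi)$ over the $m$ subintervals. The term containing $\Lambda$ equals $\langle\Lambda,\phi'(Z-y)\psi\rangle$. The factor $\phi'(Z-y)$ is nonnegative, and it is constant on every block of indices on which $Z$ is constant. Hence $Z+\kappa\phi'(Z-y)\psi\in K$ for small $\kappa>0$, and this term is nonpositive. Therefore
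\[
\partial_t\eta+\nabla_x\cdot q\le\int_0^1\phi'(Z-y)|E|\,d\xi ,
\]
with a bounded right side that does not depend on $a$.

Let $\tilde u(t)=\Sigma_{t-t'}w^y(t')$. We add this inequality to the entropy inequality of $\tilde u$ by Kru\v zkov's doubling of variables \cite{Kru}. The derivatives of the mollifier cancel, and since $\eta$ is Lipschitz we obtain in the limit
\[
\Big[\int\eta(t,x,\tilde u(t,x))\,dx\Big]_{t'}^{t''}\le\int_{t'}^{t''}\!\!\iint\phi'(Z-y)|E|\,d\xi\,dx\,dt .
\]
Now integrate in $y$ and use $\int\phi'=1$. Since $\one_{Z>y}=\one_{\xi<w^y}$ for almost every $\xi$, we have $\int_0^1\sup_a\big|\eta-|w^y-a|\big|\,dy\le2\rho$. Letting $\rho\to0$ finishes the proof.
\end{proof}

We now construct such a $Z$ on an auxiliary grid of width $H=\eps^6$, unrelated to $h$. Assume (A) and fix $\omega$. Let $\bar\chi_\nu(x)=\one_{\bar u_0(x)\ge\nu/m}$, and let $X$ be the mollification of $\bar\chi$ in $x$ at scale $\eps$. The function $\chi_0=\one_{\xi<u_0}$ satisfies $\|\bar\chi-\chi_0\|_1\le C\eps$. The coarea formula gives $\int_0^1\TV(\chi_0)\,d\xi\le B$. It follows that $X$ takes values in $K\cap[0,1]^m$ and that
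\begin{equation}\label{X}
\|X-\chi_0\|_1\le C\eps,\quad\|\nabla X\|_1\le C,\quad\|\nabla X\|_\infty\le C/\eps,\quad\|\nabla X\|_2^2\le C/\eps .
\end{equation}
Let $Y^0_j$ be the averages of $X$ over the cells of width $H$. Put
\[
A_r=\operatorname{diag}\big(f_r'(\nu/m)\big)_{\nu=1}^m,\qquad\alpha=1+\max_r\|f'_r\|_\infty,\qquad\gamma=(1+9d\alpha^2)^{-1}.
\]
Define $Y^{n+1}=Y^n-\gamma\cB(Y^n)$, where
\begin{equation}\label{coarse}
\cB(Y)_j=\sum_{r=1}^d\Big[\tfrac12A_r(Y_{j+e_r}-Y_{j-e_r})-\alpha(Y_{j+e_r}-2Y_j+Y_{j-e_r})\Big]+QY_j .
\end{equation}
Each component of $Y_j^{n+1}$ is a convex combination of the same components of $Y_j^n$, $Y^n_{j\pm e_r}$ and $PY^n_j$, the last with weight $\gamma$. So the update preserves $[0,1]^m$ and is nonexpansive in $L^1$.

After all steps have been taken, round the entries to $O(\ln(1/H))$ binary digits, with error at most $H^2$. Let $\tilde Y$ be the continuous piecewise affine interpolant of the rounded values at the nodes $(n\gamma H,jH)$. We use the Kuhn triangulation, in which each space-time cell is divided according to the order of the normalized local coordinates. On each simplex, every partial derivative of $\tilde Y$ is then a difference quotient along an edge of the cell. Finally set
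\begin{equation}\label{Z}
Z=P\tilde Y,\qquad\Lambda=H^{-1}Q\tilde Y .
\end{equation}
By \eqref{firm}, this pair satisfies the hypotheses of Lemma \ref{level}.

\begin{Lem}\label{small}
For the pair \eqref{Z}, uniformly in $\omega$,
\[
\int_0^T\|E(t)\|_1dt\le C\eps,\qquad\int_0^1\|w^y(0)-u_0\|_1dy\le C\eps,\qquad\sup_t\int_0^1\TV(w^y(t))\,dy\le C .
\]
\end{Lem}

\begin{proof}
Let $D_r$ be the undivided forward difference in direction $r\in\{0,\dots,d\}$, where $r=0$ is time. For $r\ge1$, nonexpansiveness in $L^1$ and \eqref{X} give $\|D_rY^n\|_1\le CH$. Hence
\begin{equation}\label{gradZ}
\|\partial_rZ(t)\|_1\le\|\partial_r\tilde Y(t)\|_1\le C ,
\end{equation}
and the third claim follows from the coarea formula. The integral in the second claim equals $\|Z(0)-\chi_0\|_1$. Since $PX=X$, it is at most $\|\tilde Y(0)-X\|_1+C\eps\le CH/\eps+C\eps\le C\eps$. It remains to estimate $E$.

\emph{Energy estimate.} For two grid functions let
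\[
\cD=\sum_{r=1}^d\|D_r(Y-Y')\|_2^2+\|QY-QY'\|_2^2 .
\]
The central difference in \eqref{coarse} is skew-symmetric. With \eqref{firm} and the Cauchy--Schwarz inequality this gives
\[
\big(\cB(Y)-\cB(Y'),Y-Y'\big)_{L^2}\ge\cD,\qquad\|\cB(Y)-\cB(Y')\|_2^2\le\cD/\gamma .
\]
So one step decreases $\|Y-Y'\|_2^2$ by at least $\gamma\cD$. We apply this to $Y^n$ and its translate by one node in direction $r\in\{0,\dots,d\}$. Initially $\|D_rY^0\|_2^2\le CH^2/\eps$ by \eqref{X}; for $r=0$ this uses $QY^0=0$. Using also the relation $D_0Y=-\gamma\cB(Y)$, we obtain for all $r,r'\in\{0,\dots,d\}$
\begin{equation}\label{energy}
\begin{gathered}
\sup_n\big(\|D_rY^n\|_2^2+\|QY^n\|_2^2\big)\le CH^2/\eps,\\
\sum_n\big(\|D_{r'}D_rY^n\|_2^2+\|D_rQY^n\|_2^2\big)\le CH^2/\eps .
\end{gathered}
\end{equation}
Only $O(1/H)$ time levels are needed to cover $[0,T]$. On these levels \eqref{energy} remains true after rounding, and the scheme holds up to $O(H^2)$. From now on $Y$ denotes the rounded values.

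For a space-time cell $\Box$, let $a_\Box$ be the sum of the norms $|\cdot|_2$ of all $D_rY$ and of $QY$ at the nodes of $\Box$ and of the adjacent cells. Let $b_\Box$ be $H^2$ plus the corresponding sum for all $D_{r'}D_rY$ and $D_rQY$. Then \eqref{energy} gives
\begin{equation}\label{ab}
\sum_\Box|\Box|a_\Box^2\le\frac{CH^2}\eps,\qquad\sum_\Box|\Box|b_\Box^2\le\frac{CH^3}\eps,\qquad\sum_\Box|\Box|a_\Box b_\Box\le\frac{CH^{5/2}}\eps .
\end{equation}

\emph{Splitting of $E$.} Let $Y_\Box$ be the value at a fixed vertex of $\Box$. On $\Box$ write $E=E_1+E_2+E_3+E_4$ with
\begin{align*}
E_1&=\partial_t\tilde Y+A\cdot\nabla_x\tilde Y+H^{-1}QY_\Box,& E_2&=H^{-1}(Q\tilde Y-QY_\Box),\\
E_3&=-(\partial_t+A\cdot\nabla_x)Q\tilde Y,& E_4&=(f'(\xi)-A)\cdot\nabla_xZ .
\end{align*}
By \eqref{m} and \eqref{gradZ}, the $L^1$ norm of $E_4$ is at most $C\eps$. The scheme gives $|E_1|_2\le Cb_\Box/H$.

For $E_2$, write $\tilde Y=z=\sum_l\vartheta_lz_l$ as a convex combination of vertex values. Since $\sum_l\vartheta_l(z_l-z)=0$, \eqref{firm} yields
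\[
\sum_l\vartheta_l|Qz_l-Qz|_2^2\le\sum_l\vartheta_l\langle Qz_l-Qz,z_l-z\rangle=\sum_l\vartheta_l\langle Qz_l-QY_\Box,z_l-z\rangle\le Ca_\Box b_\Box .
\]
As $|Qz_l-QY_\Box|_2\le Cb_\Box$, we conclude that $|E_2|_2^2\le C(a_\Box b_\Box+b_\Box^2)/H^2$.

For $E_3$, \eqref{firm} gives $|\partial_rQ\tilde Y|_2^2\le\langle\partial_rQ\tilde Y,\partial_r\tilde Y\rangle$ almost everywhere, for $0\le r\le d$. Integrate the right side by parts on each simplex, where $\partial_r\tilde Y$ is constant. The function $Q\tilde Y$ is continuous and bounded by $Ca_\Box$. The jumps of $\partial_r\tilde Y$ are bounded by $Cb_\Box/H$, and the faces have area at most $C|\Box|/H$. The faces at the initial and final times contribute at most $CH/\eps$ by the first line of \eqref{energy}. Thus
\[
\iint|E_3|_2^2\,dx\,dt\le CH^{-2}\sum_\Box|\Box|a_\Box b_\Box+CH/\eps .
\]
By \eqref{ab}, the squared space-time $L^2$ norms of $E_1$, $E_2$ and $E_3$ are all at most $CH^{1/2}/\eps=C\eps^2$.
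\end{proof}

We can now prove consistency with a size that does not involve $h$.

\begin{Thm}\label{cons1}
Assume (A) and \eqref{m}. If $J\ge C(J_0+m^2\eps^{-8d-11})$, then on every mesh
\[
\inf_{\theta\in\Theta_J}\cL_1(\theta)\le C(\eps+h).
\]
\end{Thm}

\begin{proof}
\emph{Step 1: a grid function with small residual.} Fix $\omega$. For $y\in(0,1)$ and $\zeta\in[0,h)^d$ put $w^n_i=w^y(t_n,ih+\zeta)$, and let $\av$ denote the average over $(y,\zeta)$. The Poincar\'e inequality on each cell and Lemma \ref{small} give
\begin{equation}\label{point}
\av\|w^n-w^y(t_n)\|_1\le Ch,\qquad\av\|w^0-U^0\|_1\le C(\eps+h).
\end{equation}
Combining the first bound with \eqref{contr}, \eqref{kuz} and Lemma \ref{level}, we get for $0\le n'<n\le N$
\begin{equation}\label{short}
\av\|S^{n-n'}w^{n'}-w^n\|_1\le Ch\sqrt{n-n'}+\int_{t_{n'}}^{t_n}\|E(t)\|_1dt .
\end{equation}

On space-time grid functions with values in $[0,1]$ define
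\[
\|v\|_*=\sum_{n=0}^N\|v^n\|_1,\qquad(\cT v)^0=w^0,\qquad(\cT v)^{n+1}=Sv^n .
\]
The map $\cT$ is nonexpansive. If $v^0=w^0$, then $\|v-\cT v\|_*=\Delta t\sum_n\|R^n\|_1$. Summing \eqref{short} over $n$ with $n'=\max(n-j,0)$ gives
\begin{equation}\label{orbit}
\av\|\cT^jw-w\|_*\le C(\sqrt j+j\eps),\qquad j\ge1 .
\end{equation}
Apply Lemma \ref{browder} with $k=\eps^{-2}$. All iterates equal $w^0$ at time zero, and
\[
\av\|v_{(L)}-\cT v_{(L)}\|_*\le C\eps,\qquad L\le C\eps^{-2}\ln(1/\eps).
\]

\emph{Step 2: approximation of the numerical flux.} Replace each $\hat f_r$ by a table of accuracy $\eta=\eps/(mL^{d+2})$, and clip the result of each step to $[0,1]$. This defines $\tilde S$, $\tilde\cT$ and iterates $\tilde v_{(j)}$. We have $|\tilde Sv-Sv|\le C\eta$ everywhere, and $\tilde Sv=Sv=v$ wherever $v$ is constant on the stencil.

Call $(n,i)$ \emph{active} if $w$ is not constant on the box $\max(n-L,0)\le n'\le n$, $|i'-i|_\infty\le L$. For $j<L$ the function $\tilde\cT\tilde v_{(j)}-\cT\tilde v_{(j)}$ vanishes at all points that are not active. Since $w$ takes values in $m^{-1}\bbZ$, the box of an active point contains two neighboring points at which $w$ differs by at least $1/m$. Each such pair lies in at most $CL^{d+1}$ boxes. Moreover,
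\[
\av\sum_n\Big(\|w^{n+1}-w^n\|_1+\sum_{r=1}^d\|w^n_{\cdot+e_r}-w^n\|_1\Big)\le C .
\]
For the spatial differences this follows from \eqref{point} and the variation bound in Lemma \ref{small}. For the time differences it then follows from \eqref{orbit} with $j=1$ and the Lipschitz continuity of $\hat f_r$. So the average number of active points is at most $CmL^{d+1}h^{-d}$. Since $\cT$ is nonexpansive,
\[
\av\|\tilde v_{(L)}-v_{(L)}\|_*\le\sum_{j<L}\av\|\tilde\cT\tilde v_{(j)}-\cT\tilde v_{(j)}\|_*\le CmL^{d+2}\eta=C\eps .
\]
Hence $\av\|\tilde v_{(L)}-\cT\tilde v_{(L)}\|_*\le C\eps$. All bounds are uniform in $\omega$. By Fubini's theorem and \eqref{point}, there is one pair $(y,\zeta)$, independent of $\omega$, for which $\tilde v_{(L)}$ has loss $\cL_1\le C(\eps+h)$.

\emph{Step 3: the network.} Each entry of $Y^0$ is a fixed linear combination of $O(1)$ thresholds of values of $\bar u_0$. So the digits of all rounded values $Y^n_j$ are computed from $\omega$ in size $J_0+Cm^2H^{-d-1}$. Here we used $\ln(1/H)\le Cm$.

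In normalized coordinates, the nodal basis function of the Kuhn triangulation is
\[
\sigma\big(1-\max(0,z_0,\dots,z_d)+\min(0,z_0,\dots,z_d)\big).
\]
Its product with a rounded value is computed exactly, digit by digit, with (N1). Thus $\tilde Y$, $Z$ and $w^y$ are evaluated exactly at any given point in additional size $Cm^2H^{-d-1}$.

To obtain $\tilde v_{(L)}$ at $(n,i)$, one needs $\tilde v_{(L-j)}$ only at time level $n-j$ and at the cells $|i'-i|_\infty\le j$. The points at which $w^y$ is needed differ from the input $(t_n,x_{i+1/2})$ by constants, and each is reduced modulo $1$ with $O(L)$ thresholds. Negative times are replaced by zero, and a threshold selects the value $w^0$ when $t_n-j\Delta t\le0$. This takes $CL^{d+1}$ evaluations of $w^y$ and of the tables. The total size is at most
\[
J_0+CL^{d+1}\big(m^2H^{-d-1}+\eta^{-2}\big)\le J_0+Cm^2\eps^{-8d-11}.
\]
The mesh width enters only through the weights. Lemma \ref{thr} completes the proof.
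\end{proof}

\subsection{Consistency of the least-squares loss}

We return to the scheme and loss analyzed in \cite{CJL}, under the following assumption. It includes Burgers' equation.

\medskip\noindent
(U) \emph{$d=1$ and $\hat f(a,b)=f(a)$. On $[0,1]$ the flux is analytic, $f''>0$ and $0\le\lambda f'\le1$.}

\medskip\noindent
Call $g:\bbT\to[0,1]$ an \emph{$\eps$-step function} if it is constant between consecutive breakpoints, the breakpoints are at least $\eps$ apart, and every nonzero jump has modulus at least $\eps$. Under (A), rounding $\bar u_0$ down to multiples of $\eps$ produces such a function with $\|g-u_0\|_1\le C\eps$. The rounding adds $C\eps^{-2}$ to the size of the network.

\begin{Thm}\label{cons2}
Assume (U). Let $g(\cdot,\omega)$ be $\eps$-step functions whose ordered breakpoints and values are computed from $\omega$ by a network of size $J_0$. If $J\ge C(J_0+\eps^{-8}\ln^4(1/h))$, then
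\[
\inf_{\theta\in\Theta_J}\cL_2(\theta)\le\bbE\|g-u_0\|_1+C\eps^{-3}h^{1/4}.
\]
\end{Thm}

\begin{proof}
Let $\ell=\lceil C_1\eps^{-4}\ln(1/h)\rceil$ with a large constant $C_1$, and put $\tau=\ell\Delta t$ and $t_*=\tau^{1/3}$. Note that $\eps^{-1}\tau^{1/3}\le C\eps^{-3}h^{1/4}$. If $\tau>1$, the zero network suffices, because its loss is at most $1$. So assume $\tau\le t_*\le1$. Fix $\omega$, let $w(t)=\Sigma_tg$, and define
\begin{equation}\label{v2}
v^n=S^\ell\,\Pi w(t_*+t_n).
\end{equation}
Below, $t=t_*+t_n\in[\tau,T+1]$, and all functions of $x$ are lifted to $\bbR$.

\emph{Step 1: structure of $w$.} Extend $f$ beyond $[0,1]$ by its quadratic Taylor polynomials at the endpoints. The second derivatives of $f$ and of its Legendre transform $f^*$ then lie between two positive constants. Let $W_0(x)=\int_0^xg$. By the Lax formula \cite{Lax}, $w=W_x$ with
\begin{equation}\label{lax}
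W(t,x)=\min_y\Big\{W_0(y)+tf^*\Big(\frac{x-y}t\Big)\Big\},
\end{equation}
and the same formula holds starting from any later time. For every minimizer the speed $(x-y)/t$ lies in $f'([0,1])\subset[0,1/\lambda]$. Where the minimizer is unique, $w(t)$ is continuous and the speed equals $f'(w)$. We call the other points shock points.

Minimizers are nondecreasing in $x$. Each lies either inside a piece of $g$ or at a breakpoint $y_k$. So a period consists of at most $C/\eps$ intervals, on each of which $w(t)$ is a constant or a fan $(f')^{-1}((x-y_k)/t)$. In particular, the oscillation of $w(t)$ on a closed cell without shock points is at most $Ch/t$.

At a shock point, any two minimizers $y<y'$ have speeds that differ by at least $c\eps$. This is clear if $y'-y\ge\eps$. Otherwise $[y,y']$ contains at most one breakpoint. The function minimized in \eqref{lax} is strictly convex wherever $g$ is constant, so this breakpoint lies in $(y,y')$ and carries a nonzero jump. Then $y$ and $y'$ are interior to the two adjacent pieces. Their speeds are $f'(g(y))$ and $f'(g(y'))$, and $|g(y)-g(y')|\ge\eps$.

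\emph{Step 2: a random walk that avoids shocks.} For sequences $V$ define
\[
(\cG V)_i=V_i-\Delta t\,f\Big(\frac{V_i-V_{i-1}}h\Big)=\min_a\big\{(1-\lambda a)V_i+\lambda aV_{i-1}+\Delta tf^*(a)\big\}.
\]
On the quotients $(V_{i+1}-V_i)/h$ the map $\cG$ acts as $S$. Let $V$ have quotients in $[0,1]$ and satisfy $|V_i-W(t,ih)|\le Ch$ for all $i$. Put $V^j=\cG^jV$ and fix $x=ih$.

Start a walk at $X_0=i$. For $0\le j<\ell$, let $a_j\in[0,1/\lambda]$ be the minimizer in $(\cG V^{\ell-j-1})_{X_j}$. Set $X_{j+1}=X_j-1$ with probability $\lambda a_j$, and $X_{j+1}=X_j$ otherwise. Write $\mathsf E$ for the expectation over the walk. For any sequence $V'$, induction gives
\[
(\cG^\ell V')_i\le\mathsf E\Big[V'_{X_\ell}+\Delta t\sum_{j<\ell}f^*(a_j)\Big],
\]
with equality for $V'=V$. Therefore
\begin{equation}\label{compare}
(\cG^\ell V'-\cG^\ell V)_i\le\mathsf E\,(V'-V)_{X_\ell}.
\end{equation}
The same upper bound holds for a walk with a constant $a\in[0,1/\lambda]$. Take for $a$ the speed of a minimizer in the Lax formula that expresses $W(t+\tau,x)$ through $W(t,\cdot)$. The final position of that walk has mean $x-\tau a$ and standard deviation at most $h\sqrt\ell$. Hence
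\begin{equation}\label{upper}
V^\ell_i\le W(t+\tau,x)+Ch\sqrt\ell .
\end{equation}

For the original walk, the sequences
\[
\cM_j=V^{\ell-j}_{X_j}-V^\ell_i+\Delta t\sum_{j'<j}f^*(a_{j'}),\qquad\cM'_j=h(X_j-i)+\Delta t\sum_{j'<j}a_{j'}
\]
are martingales that start at zero and have increments bounded by $h$. Suppose that $hX_\ell$ lies within distance $h$ of a shock point $z$ of $w(t)$. Put
\[
a=(x-z)/\tau,\qquad\Gamma=W(t,z)+\tau f^*(a)-W(t+\tau,x).
\]
Then $|a|\le C$ and $|\tau a-\Delta t\sum_ja_j|\le h+|\cM'_\ell|$. Jensen's inequality and \eqref{upper} give
\[
\Gamma\le\cM_\ell+C|\cM_\ell'|+Ch\sqrt\ell .
\]
On the other hand, by Step 1 some minimizer $y$ for $W(t,z)$ has a speed $a'$ with $|a'-a|\ge c\eps$. Using this $y$ as a competitor for $W(t+\tau,x)$, and recalling that $t\ge\tau$, we find
\[
\Gamma\ge tf^*(a')+\tau f^*(a)-(t+\tau)f^*\Big(\frac{ta'+\tau a}{t+\tau}\Big)\ge c\,\frac{t\tau}{t+\tau}\,\eps^2\ge c\,\eps^2\ell h .
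\]
For large $C_1$ the two bounds force $|\cM_\ell|+|\cM'_\ell|\ge c\eps^2\ell h$. By the Azuma--Hoeffding inequality, the probability that $hX_\ell$ lies within distance $h$ of a shock point is thus at most $4\exp(-c\eps^4\ell)$. This is at most $h$ if $C_1$ is large.

\emph{Step 3: the residual.} Let $V$ be the result of applying $\cG$ to $(W(t,ih))_i$, and let $V'_i=W(t+\Delta t,ih)$. Both satisfy the hypotheses of Step 2. The number $V'_i$ is given by the Lax formula for $W(t,\cdot)$ over one time step, with the minimum taken over $[(i-1)h,ih]$. The number $V_i$ is given by the same formula for the affine interpolant of $W(t,\cdot)$ on that cell. So $|V_i-V_i'|$ is at most $h$ times the oscillation of $w(t)$ on the cell. This is at most $h$ in all cases, and at most $Ch^2/t$ if the cell has no shock point.

Applying \eqref{compare} in both directions, together with the probability bound, gives $|\cG^\ell V'-\cG^\ell V|\le Ch^2/t$. The difference quotients of this sequence are
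\[
S^\ell\Pi w(t+\Delta t)-S^\ell S\Pi w(t)=\Delta t\,R^n .
\]
Hence $|R_i^n|\le C/t$ in every cell, including those inside shock layers.

Most cells satisfy a better bound. Suppose the cells $i-\ell-1,\dots,i$ lie in one of the intervals of Step 1. By finite speed of propagation, $w$ is given by the same constant or fan on the cells $i-\ell,\dots,i$ during the next time step. Its derivatives of order $j=1,2$ are $O(t^{-j})$ there. Taylor expansion gives $|\Pi w(t+\Delta t)-S\Pi w(t)|\le Ch^2/t^2$ on these cells. Only these cells affect the value of $S^\ell$ at $i$. We may therefore make the two arguments of $S^\ell$ equal on all other cells and apply \eqref{contr} on $\bbZ$. This gives $|R_i^n|\le C\tau/t^2$.

The remaining cells have total length at most $C\tau/\eps$ per period. Consequently
\[
\Delta t\sum_n\|R^n\|_2^2\le C\Delta t\sum_n\Big(\frac{\tau^2}{(t_*+t_n)^4}+\frac{\tau}{\eps(t_*+t_n)^2}\Big)\le C\Big(\frac{\tau^2}{t_*^3}+\frac\tau{\eps t_*}\Big)\le\frac{C\tau^{2/3}}\eps .
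\]
Both $\Sigma_t$ and the scheme are Lipschitz in time in $L^1$, with constant $C\TV(g)\le C/\eps$. So $\|v^0-U^0\|_1\le\|g-u_0\|_1+C\eps^{-1}\tau^{1/3}$. Thus the loss of \eqref{v2} satisfies the stated bound.

\emph{Step 4: the network.} The value $v_i^n$ is obtained from $\ell+2$ values of $W(t,\cdot)$ by taking difference quotients and then evaluating $f$ at $O(\ell^2)$ points. On a piece where $g=g_k$, the minimum in \eqref{lax} is attained at the point of the piece nearest to $x-tf'(g_k)$. Only $O(1)$ periods matter, so each value of $W$ is a minimum of $O(1/\eps)$ explicit expressions. The function $f^*$ is analytic on $f'([0,1])$ and quadratic on either side, so (N3) applies to all of them.

We have $1/\eps\le\ell\le C/h$ and $t\ge\Delta t$. Hence these expressions and their Lipschitz constants are bounded by a fixed power of $1/h$. In the $\ell$ steps of the scheme we clip all values to $[0,1]$, and by \eqref{contr} the errors made there only add up. So $b=C\ln(1/h)$ digits give $v^n_i$ to accuracy $h^2$, which changes the loss by $O(h)$. The size is at most $J_0+C\ell^2b^2\le J_0+C\eps^{-8}\ln^4(1/h)$. Lemma \ref{thr} completes the proof.
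\end{proof}

\subsection{Stability and convergence}

A \emph{$\delta$-minimizer} of a loss is an element of $\Theta_J$ whose loss exceeds the infimum over $\Theta_J$ by at most $\delta$. The following is our main result.

\begin{Thm}\label{main}
\begin{itemize}
\item[(i)] Assume (A) and \eqref{m}, and let $J\ge C(J_0+m^2\eps^{-8d-11})$. On every mesh, every $\delta$-minimizer of $\cL_1$ satisfies
\[
\bbE\max_n\|v^n-U^n\|_1\le C(\eps+h)+\delta,\qquad\cE(\theta)\le C(\eps+h^{1/2})+\delta .
\]
\item[(ii)] In the setting of (i), let $0<\beta<1$ and
\[
M\ge\frac C{\eps h}\Big(J^2\ln\frac1{\eps h}+\ln\frac1\beta\Big).
\]
With probability at least $1-\beta$, every $\delta$-minimizer of the sampled loss $\widehat\cL_1$ satisfies $\cE(\theta)\le C(\eps+h^{1/2})+2\delta$.
\item[(iii)] Under the hypotheses of Theorem \ref{cons2}, with $J\ge C(J_0+\eps^{-8}\ln^4(1/h))$, every $\delta$-minimizer of $\cL_2$ satisfies
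\[
\cE(\theta)\le C\big(\bbE\|g-u_0\|_1+\eps^{-3}h^{1/4}+\delta\big).
\]
\end{itemize}
\end{Thm}

\begin{proof}
The stability argument is that of \cite{CJL}. By \eqref{contr},
\[
\|v^{n+1}-U^{n+1}\|_1\le\|v^n-U^n\|_1+\Delta t\|R^n\|_1 .
\]
Summing in $n$ and using \eqref{kuz}, we obtain for every network
\begin{equation}\label{stab}
\bbE\max_n\|v^n-U^n\|_1\le\cL_1(\theta),\qquad\cE(\theta)\le\cL_1(\theta)+Ch^{1/2}.
\end{equation}
Parts (i) and (iii) now follow from Theorems \ref{cons1} and \ref{cons2}.

For (ii) we use three known results. First, the networks on a fixed graph of size at most $J$ have pseudo-dimension $O(J^2)$ \cite{GJ}. Second, a class of $[0,1]$-valued functions of pseudo-dimension at most $q$ has a cover of radius $\rho\le1$ and cardinality at most $(C/\rho)^{Cq}$, in $L^1$ of any probability measure \cite{Hau}. Third, there is an absolute constant $c_0>0$ with the following property \cite{Hau}. Suppose a class of $[0,b]$-valued functions has covers of radius $c_0\eps$ and cardinality at most $\Xi$ in $L^1$ of every empirical measure. Then, with probability at least $1-4\Xi e^{-c_0\eps M/b}$, the mean $\mu$ and the sample mean $\hat\mu$ of every function in the class satisfy $|\hat\mu-\mu|\le\frac13(\eps+\hat\mu+\mu)$.

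The quantity $F_\theta$ in \eqref{sample} is a $CN$-Lipschitz function of $2d+3$ values of $\cN_\theta$. We cover the networks with respect to the empirical measure on all the inputs that occur in the sample. There are at most $J^{CJ}$ graphs, so $\ln\Xi\le CJ^2\ln(1/(\eps h))$. Also $b=N+1\le C/h$. For the stated $M$ it follows that, with probability at least $1-\beta$,
\[
\cL_1\le2\widehat\cL_1+\eps/2\quad\text{and}\quad\widehat\cL_1\le2\cL_1+\eps/2\qquad\text{on }\Theta_J .
\]
A $\delta$-minimizer of $\widehat\cL_1$ then has $\cL_1(\theta)\le4\inf\cL_1+2\eps+2\delta$. Theorem \ref{cons1} and \eqref{stab} give (ii).
\end{proof}

\begin{Rmk}
Suppose that $u_0$ is itself an $\eps$-step function for a fixed $\eps$, computed by a network of size $J_0$. An example is the periodic version of the random Riemann problem in \cite{CJL}, scaled to $[0,1]$, when the jump is bounded away from zero; there $J_0=O(s)$. Take $g=u_0$ and the finest mesh that (iii) allows. For large $J$ this gives
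\[
\cE(\theta)\le C\exp\big(-c(J-CJ_0)^{1/4}\big)+C\delta,
\]
with constants that depend on $\eps$. The bound holds through all interactions of shocks and rarefactions. It concerns the size of the network and not the cost of training.
\end{Rmk}

\begin{Rmk}
Since all values lie in $[0,1]$, the $L^1$ errors of the mean and of the variance at each time $t_n$ are at most $\cE(\theta)$ and $4\cE(\theta)$.
\end{Rmk}

\begin{Rmk}
Parts (i) and (iii) also hold for networks with the sigmoid activation $\sigma_0(z)=1/(1+e^{-z})$ and clipped output. Indeed, $z\sigma_0(kz)\to\max(z,0)$ uniformly as $k\to\infty$. Second difference quotients of $\sigma_0$ show that multiplication is a locally uniform limit of sigmoid networks of fixed size. So every ReLU network of size $J$ is a pointwise limit of sigmoid networks of size $CJ$, and the losses converge as in Lemma \ref{thr}.
\end{Rmk}

\section{Negative results}\label{sec:lower}

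\subsection{The least-squares loss with a fixed network}

The size in Theorem \ref{main}(iii) grows as $h\to0$. Some growth is unavoidable, for every exponent $p>1$. The reason is that a network of fixed size with a residual bounded in $L^p$ cannot make use of the numerical viscosity. It then meets the same kind of obstruction as training on the differential equation \cite{CG,ETO}.

\begin{Thm}\label{neg}
Let $d=1$ and $\hat f(a,b)=f(a)$. Suppose that $f(a)$ and $a-\lambda f(a)$ are strictly increasing on $[0,1]$. Let $u_0$ be deterministic, let $q'(a)=2af'(a)$, and assume that the entropy production $\mu=\partial_t(u^2)+\partial_xq(u)$ is not zero on $(0,T)\times\bbT$. For each $p\in(1,\infty)$ there is $c_*>0$, independent of $J$, with the following property. For every $J$ there is $h_J>0$ such that
\[
h<h_J,\quad\theta\in\Theta_J,\quad\cL_p(\theta)\le2\qquad\Longrightarrow\qquad\cE(\theta)\ge c_* .
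\]
This applies in particular to all $\delta$-minimizers of $\cL_p$ with $\delta\le1$.
\end{Thm}

\begin{proof}
The last sentence holds because the zero network has loss at most $1$. Fix $J$. All terms $o(1)$ below tend to zero as $h\to0$, uniformly over $\theta\in\Theta_J$ with $\cL_p(\theta)\le2$.

The function $\cN_\theta(t_n,\cdot)$ has at most $\kappa=2^{J+2}$ affine pieces on $[0,1]$. Hence $\TV(v^n)\le\kappa+1$, and $v^n$ has at most $2\kappa$ nonzero second differences per period.

We claim that for each $\eta>0$ there is an integer $k$ with the following property. If $h\le1/k$, $n\ge k$, and $\Delta t\|R^{n'}\|_\infty\le1/k$ for $n-k\le n'<n$, then $\max_i|v_i^n-v^n_{i-1}|\le\eta$.

If the claim fails, take a counterexample for each $k$, translate the offending point to the origin, and pass to a pointwise limit along a subsequence. We obtain $V^n_i\in[0,1]$ for $n\le0$ and $i\in\bbZ$, with $V^{n+1}=SV^n$ and $V^0$ not constant. Since $S$ fixes constants, no $V^n$ is constant. Each $V^n$ is bounded and has at most $2\kappa$ nonzero second differences. So the set $\{i:V_i^n\ne V_{i-1}^n\}$ is finite and nonempty. Let $\alpha_n\le\beta_n$ be its extreme elements. We have
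\[
V_i^{n+1}-V_{i-1}^{n+1}=\big[(V_i^n-\lambda f(V_i^n))-(V_{i-1}^n-\lambda f(V_{i-1}^n))\big]+\lambda\big[f(V_{i-1}^n)-f(V_{i-2}^n)\big].
\]
Strict monotonicity gives $\alpha_{n+1}=\alpha_n$ and $\beta_{n+1}=\beta_n+1$. Thus $\beta_n-\alpha_n\to-\infty$ as $n\to-\infty$. This contradiction proves the claim.

Since $\cL_p\le2$, at most $C_kh^{p-2}=o(1/h)$ time levels have $\Delta t\|R^n\|_\infty>1/k$. So the conclusion of the claim holds at all but $o(1/h)$ levels. As $\eta$ is arbitrary and $\TV(v^n)\le\kappa+1$, it follows that
\begin{equation}\label{nodiss}
h\sum_{n,i}|v_i^n-v_{i-1}^n|^2=o(1).
\end{equation}

Next, $2a(f(a)-f(b))=q(a)-q(b)+O(|a-b|^2)$. Squaring $v^{n+1}=Sv^n+\Delta tR^n$ therefore gives
\[
\big|(v_i^{n+1})^2-(v_i^n)^2+\lambda\big(q(v_i^n)-q(v_{i-1}^n)\big)\big|\le2\Delta t|R_i^n|+C|v_i^n-v_{i-1}^n|^2 .
\]
Let $\varphi\in C_c^\infty((0,T)\times\bbT)$, and extend $v$ as a piecewise constant function of time. Multiply the expression inside the modulus by $h\varphi(t_n,ih)$ and sum by parts. By \eqref{nodiss} and H\"older's inequality, with $p'=p/(p-1)$,
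\begin{equation}\label{tested}
\Big|\iint v^2\varphi_t+q(v)\varphi_x\,dx\,dt\Big|\le4\|\varphi\|_{p'}+o(1).
\end{equation}
Since $u\in BV$, the chain rule \cite{Vol} shows that $\mu$ is concentrated on the jump set of $u$, which has Lebesgue measure zero. So $\mu\notin L^p$, and we can choose $\varphi$, independently of $J$, with $|\int\varphi\,d\mu|\ge4\|\varphi\|_{p'}+1$. Comparison with \eqref{tested} yields $1\le C_\varphi\,\cE(\theta)+o(1)$. We take $c_*=1/(2C_\varphi)$.
\end{proof}

By \eqref{stab}, it also follows that $\liminf_{h\to0}\inf_{\Theta_J}\cL_p$ has a positive lower bound independent of $J$. For ReLU networks, $p=1$ is thus the only exponent for which consistency holds uniformly in the mesh.

\subsection{Too few samples}

The dependence of $M$ on $h$ in Theorem \ref{main}(ii) is optimal up to the logarithm.

\begin{Prop}\label{few}
Let $f_1(a)=a^2/2$ and $u_0=\one_{0\le x_1<1/2}$. Let $1/h$ be even and $J\ge C$. With probability at least $1-4Mh$, the sampled loss $\widehat\cL_1$ has an exact minimizer in $\Theta_J$ with $\cE(\theta)\ge c$.
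\end{Prop}

\begin{proof}
A clipped affine function of $x_1$ gives $v^n=U^0=u_0$ for all $n$. For this network $F_\theta$ vanishes except in the cells adjacent to the two jumps, and these make up a fraction at most $4h$ of all cells. So $\widehat\cL_1(\theta)=0$ with probability at least $1-4Mh$. The shock in the entropy solution starts to move with speed $1/2$, so the error of this stationary function is bounded below.
\end{proof}

In the stochastic Burgers experiments of \cite{CJL}, the errors increase from $h=1/160$ to $h=1/320$ when the network and the batch size are held fixed. Both results of this section are consistent with that observation, although optimization error may also contribute to it.

\section{Conclusions}\label{sec:end}

The network in the D2GM does not have to be as large as the mesh. With the $L^1$ residual, one network size serves all meshes for a given accuracy, in any space dimension and for random $BV$ data, and about $1/h$ samples of the residual suffice. With the least-squares residual, a ReLU network must grow as the mesh is refined. For the upwind scheme with a convex analytic flux, growth like $\ln^4(1/h)$ is enough. We have not determined the optimal powers of $1/\eps$ and $\ln(1/h)$, nor whether polylogarithmic growth suffices for the least-squares loss in several dimensions. Higher-order bases, systems, and the convergence of the training algorithm are also not covered by our arguments.

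\end{document}
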